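# THE PRICE OF UNIVERSALITY IN SPARSE SAMPLE GOODNESS OF FIT TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sample of size $n$ is tested for uniformity on $m$ symbols, where $\sqrt m\ll n\ll m$ and both error probabilities are exponentially small in $n^2/m$. Huang and Meyn proved that the coincidence-based test attains the optimal exponents, although it is not tuned to the alternative. We determine how far this universality extends beyond the exponent. The *price* is the factor by which one test must raise its false alarm probability in order to miss no more often than each of the best tuned tests.

If the total variation distance ranges over a fixed closed interval inside $(0,1/2)$, the price has order $\max\{1,n^{3/2}/m\}$. If the tuned tests know the alternative up to relabeling, and the alternatives have bounded likelihood ratio, it has order $\prod_{l\ge3}\max\{1,n^l/m^{l-1}\}^{1/2}$ for $n\le m^{1-\Omega(1)}$. We also find its logarithmic asymptotics for $n=m^{1-o(1)}$. In both problems, every test based on one symmetric separable statistic, including the coincidence-based test, pays at least $\exp\{cn^3/m^2-O(1)\}$.

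***Index Terms*—** goodness of fit, sparse sample, universal test, sharp large deviations, separable statistic

## 1. INTRODUCTION

When a sample is much smaller than the alphabet, the evidence against uniformity lies in repeated symbols. Huang and Meyn [1] showed that the coincidence-based test of Paninski [3] achieves the best trade-off between the exponents of false alarm and missed detection. Its threshold depends only on the false alarm level, so one test is optimal at every distance from the null. They suggested sharp large deviation analysis as a way to compare tests that share these exponents.

This paper asks whether one test can remain optimal for many alternatives when probabilities are compared, rather than exponents. Up to constant factors, this is possible exactly when $n=O(m^{2/3})$.

Above that size, many symbols appear three times, and the correct weight of a triple relative to a pair depends on the alternative. A universal test must then spend false alarm probability separately on each distinguishable alternative. We prove lower bounds on this cost for all tests, and construct tests that meet them. The best tests take a maximum of many separable statistics. A single such statistic is exponentially worse.

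### 1.1. Problem statement

We observe $n$ i.i.d. symbols from $[m]$. Throughout,
$$\lambda:=n/m\to0,\qquad r:=n^2/m\to\infty .$$
Let $N_j$ be the number of occurrences of symbol $j$, and let $\Phi_l=\#\{j:N_j=l\}$. The null distribution $\pi$ is uniform, and
$$\Pi_m(\varepsilon)=\{\mu:\tfrac12\|\mu-\pi\|_1\ge\varepsilon\}.$$
A test $\phi$ takes values in $[0,1]$ and gives the probability of rejecting $\pi$. For a set $\Pi$ of alternatives, write
$$P_F(\phi)=\mathsf E_\pi[\phi],\qquad P_M(\phi,\Pi)=\sup_{\mu\in\Pi}\mathsf E_\mu[1-\phi].$$

Fix $\tau>0$ and put
$$J(\tau)=\tfrac12[(1+\tau)\log(1+\tau)-\tau],\qquad \alpha=e^{-rJ(\tau)}.$$
The best test tuned to $\Pi$ has missed detection probability
$$\beta(\Pi)=\min\{P_M(\phi,\Pi):P_F(\phi)\le\alpha\}.$$
A test *matches* $\Pi$ if $P_M(\phi,\Pi)\le\beta(\Pi)$. The *price* of a family $\mathfrak F$ of sets is
$$L(\mathfrak F)=\min\{P_F(\phi)/\alpha:\ \phi\text{ matches every }\Pi\in\mathfrak F\}.$$

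Let $\kappa(\varepsilon)=4\varepsilon^2$ for $\varepsilon<1/2$, and $\kappa(\varepsilon)=\varepsilon/(1-\varepsilon)$ otherwise. We study two families, whose parameters do not depend on $n$.

* **Unknown distance.** For $0<\varepsilon_1<\varepsilon_2<1/2$ and $\tau<\kappa(\varepsilon_1)$,
$$\mathfrak D=\{\Pi_m(\varepsilon):\varepsilon_1\le\varepsilon\le\varepsilon_2\}.$$
* **Unknown shape.** Let $[\mu]$ be the set of relabelings of $\mu$. For $0<\varepsilon<1$, $B>1/(1-\varepsilon)$ and $\tau<\kappa(\varepsilon)$,
$$\mathfrak S=\{[\mu]:\mu\in\Pi_m(\varepsilon),\ \max_j\mu_j\le B/m\}.$$

The conditions on $\tau$ make the exponent of missed detection positive.

A test is *separable* if it is a nondecreasing function of $S_v=\sum_jv_{N_j}=\sum_lv_l\Phi_l$. The real weights $v_l$ are arbitrary and may depend on $n$ and $m$. The coincidence-based test, which rejects when $\Phi_1$ is small, is separable. So are Pearson's test and the weighted coincidence-based tests of [2] for the uniform null.

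### 1.2. Previous results

**Theorem 1.1** (Huang and Meyn [1, 2])**.** *For $0<\tau<\kappa=\kappa(\varepsilon)$,*
$$-\frac1r\log\beta(\Pi_m(\varepsilon))\to\frac12\Big[\kappa-\tau+(1+\tau)\log\frac{1+\tau}{1+\kappa}\Big].$$
*The coincidence-based test with false alarm exponent $J(\tau)$ attains this exponent.*

This criterion does not see factors $e^{o(r)}$. For a given distance, later work found the order of the sample complexity at every confidence level [4], sharp constants for small distances [5], and the minimax risk when it does not vanish [6]. Dang et al. [7] optimize the weights of a separable statistic through a saddle point problem. The dual laws used below are in that spirit.

Comparison with a tuned test follows the competitive approach of Feder and Merhav [8]. Blanc, Canonne and Waingarten [9] study instance-optimal uniformity testing in terms of sample size. For a fixed alphabet, Hoeffding's test has the optimal exponent against every alternative [10], and finer asymptotics for composite alternatives in fixed dimension appear in [11, 12, 13]. In the sparse problem, the effective dimension depends on the sample size, and each coordinate has its own scale.

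## 2. MAIN RESULTS

Constants $c,C>0$, and those implied by $\asymp$, depend only on the fixed parameters. All statements are for large $n$, under the assumptions of Section 1.1.

**Theorem 2.1** (Unknown distance)**.**
$$L(\mathfrak D)\asymp\max\{1,\ n^{3/2}/m\}.$$

**Theorem 2.2** (Unknown shape)**.** *If $n\le m^{1-\eta}$ for a fixed $\eta>0$, then*
$$L(\mathfrak S)\asymp\prod_{l\ge3}\max\Big\{1,\frac{n^l}{m^{l-1}}\Big\}^{1/2}.$$
*If $n=m^{1-o(1)}$, still with $n=o(m)$, then*
$$\log L(\mathfrak S)=(1+o(1))\,\frac{(\log m)^2}{4\log\big(\frac mn\log m\big)}.$$

For $n=m^a$ the price of an unknown shape is therefore a power of $m$, with exponent $\frac12\sum_{l\ge3}(1-l(1-a))_+$. The slope of this exponent changes at $a=\frac23,\frac34,\frac45,\dots$

**Theorem 2.3** (Separable tests)**.** *Let $\mathfrak F$ be $\mathfrak D$ or $\mathfrak S$. Every separable test that matches all members of $\mathfrak F$ satisfies*
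$$P_F(\phi)/\alpha\ge\exp\{c\,n^3/m^2-C\}.$$
*Conversely, a test based on the number of distinct symbols matches all members with $P_F/\alpha\le\exp\{Cn^3/m^2+C\}$. For $\mathfrak S$, so does a coincidence-based test.*

For example, let $n=m^{4/5}$. The two prices have orders $m^{1/5}$ and $m^{3/10}$, while the coincidence-based test pays at least $\exp\{cm^{2/5}\}$.

## 3. PROOF

The converse in [1] finds an event on which both errors can be controlled. We construct such an event for each member of a family, in terms of
$$G=(\Phi_3,\Phi_4,\dots).$$
A matching test must spend false alarm probability of order $\alpha$ on that event. Counting disjoint events gives the lower bounds, as in Rissanen's converse for universal coding [14]. For the upper bounds, we show that a small error in the weights costs only a constant factor, and then take a union of tests over a grid. The local estimates use exponential tilting, as in [15].

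Averaging a test over relabelings and sample orders preserves $P_F$ and does not increase $P_M$ for the sets considered here. We may therefore write every test as $\phi(\Phi_2,G)$. We extend $\phi(i,g)$ to infeasible arguments in any way, using the same formula if $\phi$ is separable.

Put
$$n_l=m\lambda^l/l!,\qquad\text{so that } n_3\asymp r\lambda=n^3/m^2 .$$
The arguments apply to every sequence of members of a family, so all $o(1)$ terms are uniform. Lemmas 3.1 and 3.2 are proved at the end of the section.

### 3.1. Tilted measures

For a sequence $u$ with $u_0=u_1=0$ and $|u_l|\le Cl$, define
$$H_u(y)=\sum_{l\ge0}e^{u_l}\frac{y^l}{l!},\qquad q_{u,y}(l)=\frac{e^{u_l}y^l}{l!\,H_u(y)}.$$
Suppose that $x_j:=m\mu_j\le C$ for all $j$, and that $z=\lambda(1+O(\lambda))$. Let $\mathsf Q$ make the $N_j$ independent with laws $q_{u,zx_j}$. For every count vector $k$ of total $n$,
$$\mathsf P_\mu\{N=k\}=n!\,(e/n)^n\,e^{\Xi-S_u(k)}\,\mathsf Q\{N=k\},\tag{1}$$
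where
$$\Xi=\Xi(\mu,u,z)=\sum_j\log H_u(zx_j)-n-n\log(z/\lambda).$$
Taylor expansion gives
$$\Xi=\frac r2\,(e^{u_2}-1)\,\frac1m\sum_jx_j^2+O(r\lambda).\tag{2}$$
If $\rho=q_{u,z}$ has mean $\lambda$, direct substitution gives
$$\Xi(\pi,u,z)=m\sum_l\rho_lu_l-mD(\rho\|\mathrm{Poi}(\lambda)),\tag{3}$$
where $D$ is relative entropy.

**Lemma 3.1.** *(a) If $|u_2|\ge c$, then $\mathsf P_\mu\{S_u\ge t\}\le Cr^{-1/2}e^{\Xi-t}$ for all real $t$.*

*(b) Suppose that $\mathsf E_{\mathsf Q}\sum_jN_j=n+O(1)$, and that for $l\ge2$ the numbers $\nu_l\ge2^{-l}n_l$ satisfy $|\mathsf E_{\mathsf Q}\Phi_l-\nu_l|\le(C\lambda)^l/l!$. Let $G^*$ have independent $\mathrm{Poi}(\nu_l)$ coordinates, $l\ge3$. Let $I$ be an integer-valued function with $(I(G^*)-\nu_2)/\sqrt r\to0$ in probability. Then for every $\psi$ with values in $[0,1]$,*
$$\mathsf E_\mu\big[e^{S_u}\psi(G)\,\mathbb I\{\Phi_2=I(G)\}\big]\ge c\,r^{-1/2}e^{\Xi}\big(\mathsf E\psi(G^*)-o(1)\big).$$
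*The constant $c$ does not depend on $I$ or $\psi$.*

### 3.2. Dual laws

Let $\xi$ be a law on $[0,C]$ with mean 1 and variance at least $\tau+c$. Define
$$w_l=\log\int x^l\,d\xi .$$
This sequence is convex, with $w_0=w_1=0$, $w_2\ge\log(1+\tau)$ and $0\le w_l\le Cl$.

For $s\in[0,1]$, choose $z_0$ so that $\rho=q_{sw,z_0}$ has mean $\lambda$. Then $z_0=\lambda(1+O(\lambda))$, and (2) and (3) give
$$mD(\rho\|\mathrm{Poi}(\lambda))=r\,[J(e^{sw_2}-1)+O(\lambda)].$$
The divergence increases strictly with $s$. Indeed, its derivative is $s$ times the residual variance, under $\rho$, of $w_l$ after linear regression on $l$. Hence there is a unique $s$, continuous in $\xi$, with
$$mD(\rho\|\mathrm{Poi}(\lambda))=rJ(\tau).\tag{4}$$
It stays in a compact subset of $(0,1)$. Put $\theta=1-s$, $\nu_l=m\rho_l$ and $t_0=\sum_l\nu_lw_l$. Then
$$sw_2=\log(1+\tau)+O(\lambda),\qquad 2^{-l}n_l\le\nu_l\le C^ln_l\quad(l\ge1),\qquad e^{\Xi(\pi,sw,z_0)}=\alpha e^{st_0}.\tag{5}$$

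Next we associate an alternative with $\xi$. By the definition of $w$,
$$\hat F(dx)=\frac{H_{-\theta w}(z_0x)}{H_{sw}(z_0)}\,\xi(dx)$$
is a probability law. Its mean is $\hat x=1+O(\lambda)$. Let $F$ be the law of $x/\hat x$ under $\hat F$, and let $z_1=\hat xz_0$. Then
$$\int q_{-\theta w,\,z_1x}(l)\,F(dx)=\rho_l\qquad\text{for all } l.\tag{6}$$
Thus the tilted null and the tilted alternative have the same expected values of all the $\Phi_l$. Set
$$\Xi_1=m\!\int\!\log H_{-\theta w}(z_1x)\,dF-n-n\log(z_1/\lambda),\qquad \bar\beta=r^{-1/(2s)}e^{\Xi_1+\theta t_0}.$$

Say that $\mu$ *fits* $\xi$ if $x_j\le C$ for all $j$ and, for every smooth $h$,
$$\Big|\sum_jh(x_j)-m\int h\,dF\Big|\le C\sup_{[0,C]}|h'|.\tag{7}$$
In that case $\Xi(\mu,-\theta w,z_1)=\Xi_1+O(\lambda)$. By (6), Lemma 3.1(b) applies with the same $\nu$ to both $(\pi,sw,z_0)$ and $(\mu,-\theta w,z_1)$.

Let $F_{\varepsilon,p}$ put mass $p$ at $x^+=1+\varepsilon/p$ and mass $1-p$ at $x^-=1-\varepsilon/(1-p)$. Its variance is $\varepsilon^2/(p(1-p))$. When $pm$ is an integer, let $\mu^{\varepsilon,p}$ be a distribution whose values $x_j$ have this empirical law.

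Minimizing this variance over $p\le1-\varepsilon$ gives $\kappa(\varepsilon)$. By Jensen's inequality, every law on $[0,\infty)$ with mean 1 and mean absolute deviation at least $2\varepsilon$ therefore has variance at least $\kappa(\varepsilon)$.

**Lemma 3.2.** *(a) If $[\mu]\in\mathfrak S$, then $\mu$ fits some $\xi$.*

*(b) For each $\varepsilon\in[\varepsilon_1,\varepsilon_2]$ there is a law $\xi_\varepsilon$ for which $F=F_{\varepsilon,p}$, where $p=\frac12+O(\lambda)$ is a stationary point of*
$$p'\mapsto\int\log H_{-\theta w}(z_1x)\,dF_{\varepsilon,p'}.\tag{8}$$
*Moreover $|\partial w_l/\partial\varepsilon|\le Cl$, the number $\nu_3$ is continuous in $\varepsilon$, and*
$$\nu_3=(1+O(\lambda))\,n_3\,(1+\tau)^{\omega(\varepsilon)},\qquad \omega(\varepsilon)=\frac{\log(1+12\varepsilon^2)}{\log(1+4\varepsilon^2)}.\tag{9}$$

We call $\xi$ *dual* to $[\mu]$ if $\mu$ fits $\xi$, and we call $\xi_\varepsilon$ dual to $\Pi_m(\varepsilon)$. In both cases some member of the set fits the dual law. For $\Pi_m(\varepsilon)$, take $\mu^{\varepsilon,\lfloor pm\rfloor/m}$.

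### 3.3. Bounds for one set of alternatives

Choose $C_1\ge1$ so that $w_l/w_2\le C_1l$ for all the laws considered. A *weight sequence* is a sequence $v$ with $v_0=v_1=0$, $v_2=1$ and $0\le v_l\le C_1l$. Its error relative to $\xi$ is $\delta=w_2v-w$. Choose a constant $A$ such that $\nu_le^{|\delta_l|}\le A^ln_l$ always holds for $l\ge3$, and put
$$\|\delta\|^2=\sum_{l\ge3}A^ln_l\,\delta_l^2 .$$

**Lemma 3.3.** *Let $\xi$ be dual to $\Pi$. Let $v$ be a weight sequence, assumed convex if $\Pi=\Pi_m(\varepsilon)$. For every real $y$, some test that rejects when $S_v$ is at least a threshold satisfies*
$$P_F\le C\alpha\,e^{C\|\delta\|^2-sy},\qquad P_M\le C\bar\beta\,e^{C\|\delta\|^2+\theta y}.$$

*Proof.* Write $d=\sum_l\nu_l\delta_l$. The inequalities $\log(1+x)\le x$ and $e^x-1-x\le x^2e^{|x|}$ give
$$\Xi(\pi,s(w+\delta),z_0)\le\Xi(\pi,sw,z_0)+\sum_l\nu_l(e^{s\delta_l}-1)\le\log\alpha+st_0+sd+\|\delta\|^2 .\tag{10}$$
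If $\mu$ fits $\xi$, the same inequalities together with (6) and (7) give
$$\Xi(\mu,-\theta(w+\delta),z_1)\le\Xi_1-\theta d+C(1+\|\delta\|^2).\tag{11}$$
Reject when
$$S_{w+\delta}\ge t_0+d-\frac{\log r}{2s}+y .$$
Lemma 3.1(a), with $u=s(w+\delta)$ and then $u=-\theta(w+\delta)$, proves the claim for $\Pi=[\mu]$.

For $\Pi=\Pi_m(\varepsilon)$, it suffices to reduce to alternatives with bounded $x_j$ that satisfy (11). We use the following result [16; see also 4]: if $\mu$ majorizes $\mu'$, then every convex symmetric function of the multinomial counts is stochastically larger under $\mu$ than under $\mu'$.

Given $\mu\in\Pi_m(\varepsilon)$, let $p'\le1-\varepsilon$ be the fraction of indices with $x_j>1$. Average $\mu$ over these indices and over their complement, and then mix with $\pi$. This shows that $\mu$ majorizes $\mu^{\varepsilon,p'}$. Fix a small constant $p_0$.

Suppose that $p'<p_0$. Enlarge the upper block to a fraction $p''=\lceil p_0m\rceil/m$. Its excess mass is $\varepsilon(1-p'')/(1-p')\ge\varepsilon/2$, so $\mu$ majorizes $\mu^{\varepsilon/2,p''}$. For small $p_0$, the law $F_{\varepsilon/2,p''}$ has variance at least 2, whereas $F$ has variance $4\varepsilon^2+o(1)$. Since $d=O(r\lambda)$, equation (2) gives (11) for $\mu^{\varepsilon/2,p''}$.

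Suppose that $p'\ge p_0$. Let $f_\delta(p')$ be the left side of (11) for $\mu^{\varepsilon,p'}$, viewed as a smooth function on $[p_0,1-\varepsilon]$. The expansion (2) holds with two derivatives in $p'$, so $f_0''\le-cr$. Also $f_0'(p)=0$ by (8). Termwise differentiation and the Cauchy–Schwarz inequality give
$$|f_\delta'-f_0'|\le\sum_{l\ge3}C^ln_l|\delta_l|\le C\sqrt{r\lambda}\,\|\delta\|.$$
Consequently
$$f_\delta(p')\le f_\delta(p)-cr(p'-p)^2+C\sqrt{r\lambda}\,\|\delta\|\,|p'-p|\le f_\delta(p)+C\lambda\|\delta\|^2 .$$
By (6), $f_\delta(p)\le\Xi_1-\theta d+\|\delta\|^2$, and (11) follows. □

For a fixed real $y$, let $I_y(g)$ be the integer $i$ for which
$$w_2i+\sum_{l\ge3}w_lg_l-t_0+\frac{\log r}{2s}\in[y,\,y+w_2).$$
Then
$$I_y(G^*)=\nu_2-\frac{\log r}{2sw_2}-\sum_{l\ge3}\frac{w_l}{w_2}(G_l^*-\nu_l)+O(1),\tag{12}$$
and the sum has variance $O(r\lambda)=o(r)$. Define also
$$\mathcal A_\xi=\{g:\ |g_l-\nu_l|\le l\sqrt{\nu_l}\ \text{ for all } l\ge3\}.$$
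Chebyshev's inequality gives $\mathsf P\{G^*\in\mathcal A_\xi\}\ge1-\sum_{l\ge3}l^{-2}>0.6$.

**Lemma 3.4.** *If $\xi$ is dual to $\Pi$, then $\beta(\Pi)\asymp\bar\beta$. There is a constant $y_0$ such that every test $\phi$ matching $\Pi$ satisfies*
$$\mathsf E\,\phi(I_{y_0}(G^*),G^*)\ge0.99,\qquad \mathsf E_\pi[\phi\,\mathbb I\{G\in\mathcal A_\xi\}]\ge c\alpha.\tag{13}$$

*Proof.* Write $\phi_y=\phi(I_y(G^*),G^*)$. By (12), Lemma 3.1(b) applies to $\pi$ and to a member of $\Pi$ that fits $\xi$. For every set $\mathcal A$ it gives
$$\mathsf E_\pi[\phi\,\mathbb I\{G\in\mathcal A\}]\ge c\alpha e^{-sy}\big(\mathsf E[\phi_y\mathbb I\{G^*\in\mathcal A\}]-o(1)\big),\tag{14}$$
$$P_M(\phi,\Pi)\ge c\bar\beta e^{\theta y}\big(1-\mathsf E\phi_y-o(1)\big),\tag{15}$$
with $c$ independent of $y$.

If $P_F(\phi)\le\alpha$ and $y$ is a sufficiently negative constant, (14) forces $\mathsf E\phi_y\le1/2$. Then (15) gives $\beta(\Pi)\ge c\bar\beta$. Lemma 3.3, with $\delta=0$ and a large constant $y$, gives $\beta(\Pi)\le C\bar\beta$.

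A matching test thus has $P_M\le C\bar\beta$. For a large constant $y_0$, (15) gives the first inequality in (13), and (14) then gives the second. □

Since $\beta(\Pi)\ge c\bar\beta$, we can take $y=-C(1+\|\delta\|^2)$ in Lemma 3.3. Under the hypotheses of that lemma,
$$\text{some threshold test for } S_v \text{ matches } \Pi \text{ and has } P_F\le\alpha\,e^{C(1+\|\delta\|^2)}.\tag{16}$$

Two consequences will be used.

* **Packing.** If $M$ members of a family have dual laws with disjoint sets $\mathcal A_\xi$, then the price is at least $cM$, by (13).
* **Covering.** Suppose that for each member, one of $M$ given weight sequences satisfies the hypotheses of Lemma 3.3 with $\|\delta\|\le C$. Then the price is at most $CM$. For each sequence, take the largest region $\{S_v\ge t\}$ of null probability at most $C'\alpha$, where $C'$ is a large constant, and reject on the union. By (16), this test matches every member.

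Note also that if $\mathcal A_\xi$ and $\mathcal A_{\xi'}$ intersect, then
$$|\sqrt{\nu_l}-\sqrt{\nu_l'}|\le l\qquad\text{for all } l\ge3.\tag{17}$$

### 3.4. Proofs of the theorems

*Proof of Theorem 2.1.* The function $\omega$ is analytic, tends to 3 at zero, and equals 2 at $1/2$. It is therefore not constant on $[\varepsilon_1,\varepsilon_2]$. By (9) and continuity, $\sqrt{\nu_3}$ covers an interval of length at least $c\sqrt{n_3}$. Choose at least $\max\{1,c\sqrt{n_3}\}$ distances whose values of $\sqrt{\nu_3}$ are more than 3 apart. By (17) they form a packing.

For the upper bound, take $M=\lceil\sqrt{n_3}\rceil$ equally spaced distances and their convex weight sequences $w/w_2$. By Lemma 3.2(b), the nearest one to any given $\varepsilon$ has $|\delta_l|\le Cl/M$. Hence
$$\|\delta\|^2\le C\sum_{l\ge3}l^2A^l\,n_l/n_3\le C,$$
and these sequences form a covering. □

*Proof of Theorem 2.2.* We first show that
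$$c\prod_{l\ge3}\max\{1,c^l\sqrt{n_l}\}\le L(\mathfrak S)\le C\prod_{l\ge3}\max\{1,C^l\sqrt{n_l}\}.\tag{18}$$

*Covering.* For each $l\ge3$, divide $[0,C_1l]$ into $\lceil C_1l\,2^l\sqrt{A^ln_l}\rceil$ equal intervals, and let $v_l$ range over their left endpoints. Every member of $\mathfrak S$ has a dual law by Lemma 3.2(a). Rounding its sequence $w/w_2$ to the grid gives $\|\delta\|^2\le w_2^2\sum_l4^{-l}\le C$. This proves the upper bound.

*Packing.* Choose $\varepsilon'\in(\varepsilon,1-1/B)$ and $\gamma>0$ with $(1-\gamma)\varepsilon'>\varepsilon$. Let $\xi^0$ be the law with mean 1 on $\{0,1/(1-\varepsilon')\}$, and let $U$ be uniform on $[1-\varepsilon,1+\varepsilon]$. Let $P_l$ be the Legendre polynomials, so that $|P_l|\le1$ on $[-1,1]$. For coefficients $|a_l|\le2^{-l}$, define
$$\xi(dx)=(1-\gamma)\,\xi^0(dx)+\gamma\Big[1+\sum_{l\ge3}a_lP_l\Big(\frac{x-1}{\varepsilon}\Big)\Big]U(dx).\tag{19}$$
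These are probability laws with mean 1 and a common value of $w_2$. Their mean absolute deviations are at least $2(1-\gamma)\varepsilon'$.

For the law $F$ associated with $\xi$, put $x_j=m\int_{(j-1)/m}^{j/m}F^{-1}(t)\,dt$. Then $\mu_j=x_j/m$ is a distribution. It satisfies (7), because the oscillations of $F^{-1}$ on these intervals sum to at most $C$. The law $F$ comes from $\xi$ by a reweighting and a rescaling, each by a factor $1+O(\lambda)$. Hence $[\mu]\in\mathfrak S$ for large $n$, and every law (19) is dual to a member of $\mathfrak S$.

We claim that if two of these laws have intersecting sets $\mathcal A_\xi$ and $\mathcal A_{\xi'}$, then
$$|w_l-w_l'|\le C^l/\sqrt{n_l}\qquad\text{for all } l\ge3.\tag{20}$$
By (17) and (5), $\sum_{l\ge3}l|\nu_l-\nu_l'|=O(\sqrt{r\lambda})$. The laws $\rho$ and $\rho'$ have the same mean and both satisfy (4), so
$$0=mD(\rho'\|\rho)+s\sum_lw_l(\nu_l'-\nu_l).$$
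It follows that $\nu_2'-\nu_2\le C\sqrt{r\lambda}$, and the same holds with the two laws exchanged. The constraints $\sum\nu_l=m$ and $\sum l\nu_l=n$ then give $|\nu_k-\nu_k'|=O(\sqrt{r\lambda})$ for $k\le2$. Therefore
$$|\log(\nu_k/\nu_k')|=O(r^{-1/2})\quad(k\le2),\qquad |\log(\nu_l/\nu_l')|\le C^l/\sqrt{n_l}\quad(l\ge3),$$
where the second bound uses (17) and (5). Now use the identity
$$sw_l=\log\big(l!\,\nu_l\,\nu_0^{\,l-1}/\nu_1^{\,l}\big).$$
For $l=2$ it gives $|s-s'|=O(r^{-1/2})$, because $w_2=w_2'$. For $l\ge3$ it then gives (20), because $n_l\le r$.

By orthogonality, the $l$th moment of (19) depends only on $a_3,\dots,a_l$. The coefficient of $a_l$ in this moment is
$$\gamma\,\varepsilon^l\,2^l(l!)^2/(2l+1)!\ \ge\ c^l .$$
The moment is at most $B^l$. Thus, whatever $a_3,\dots,a_{l-1}$ are, varying $a_l$ moves $w_l$ over an interval of length at least $c^l$.

Choose $a_3,a_4,\dots$ in turn. At stage $l$ there are at least $\max\{1,c^l\sqrt{n_l}\}$ choices whose values of $w_l$ are further apart than (20) allows. Any two of the resulting laws violate (20) at the first stage where they differ. They form a packing, and (18) is proved.

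*Evaluating the products.* If $n\le m^{1-\eta}$, all factors with $l\ge2/\eta$ equal 1 for large $n$. This gives the first assertion.

If $n=m^{1-o(1)}$, put $k=\log m/\log(\lambda^{-1}\log m)$, so that $k\to\infty$. For any fixed $b>0$, Stirling's formula gives
$$\log(b^ln_l)=\log m-l\,[\log(l/\lambda)+O(1)]=(1-l/k+o(1))\log m,$$
uniformly for $l/k$ in compact subsets of $(0,\infty)$. The left side decreases in $l$ and is at most $\log m$. Hence
$$\sum_{l\ge3}\tfrac12\max\{0,\log(b^ln_l)\}=(\tfrac14+o(1))\,k\log m .$$
Applying this to both sides of (18) gives the second assertion. □

*Proof of Theorem 2.3.* Each family has two members whose dual laws satisfy
$$\Big(\sqrt{\nu_3^{(1)}}-\sqrt{\nu_3^{(2)}}\Big)^2\ge c\,r\lambda .$$
For $\mathfrak D$, take two distances with different values of $\omega$. For $\mathfrak S$, take $a_3=\pm1/8$ in (19).

Let $\bar\rho=(\rho^{(1)}+\rho^{(2)})/2$ and $\bar\nu=m\bar\rho$. The law $\bar\rho$ has mean $\lambda$. By (5) it has the form $q_{u,z}$, with $z=\lambda(1+O(\lambda))$, $|u_l|\le Cl$ and $u_2=\log(1+\tau)+O(\lambda)$. Since $D(P\|Q)\ge\sum_l(\sqrt{P_l}-\sqrt{Q_l})^2$,
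$$mD(\bar\rho\|\mathrm{Poi}(\lambda))=rJ(\tau)-\frac m2\sum_{k=1}^2D(\rho^{(k)}\|\bar\rho)\le rJ(\tau)-c\,r\lambda.\tag{21}$$
We show that a separable test matching both members must reject near $\bar\nu$.

Let $G^{(1)},G^{(2)}$ be independent Poisson vectors with means $(\nu_l^{(1)})_{l\ge3}$ and $(\nu_l^{(2)})_{l\ge3}$. Let $I^{(1)},I^{(2)}$ be the corresponding values of $I_{y_0}$. By (13), with probability at least $0.96$,
$$\phi(I^{(k)},G^{(k)})\ge\tfrac12\qquad\text{for } k=1,2.\tag{22}$$
Split $G^{(1)}+G^{(2)}$ into $G^{(3)}+G^{(4)}$ by assigning each unit with a fair coin. Each part has independent $\mathrm{Poi}(\bar\nu_l)$ coordinates. Let $I^{(3)}$ and $I^{(4)}$ be the floor and ceiling of $(I^{(1)}+I^{(2)})/2$.

A separable statistic is an affine function of $(\Phi_2,G)$. Its values at points 3 and 4 therefore have the same sum as its values at points 1 and 2. So (22) implies that $\phi(I^{(k)},G^{(k)})\ge1/2$ for $k=3$ or $k=4$.

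Put $i_0=\bar\nu_2-(\log r)/(2u_2)$ and $R=C(1+\sqrt{r\lambda})$, with $C$ large. By (5), (12) and Chebyshev's inequality, both $I^{(3)}$ and $I^{(4)}$ are within $R$ of $i_0$ with probability at least $0.94$. Here we used $\lambda\log r=O(\sqrt{r\lambda})$.

Thus, for $g$ in a set of $\mathrm{Poi}(\bar\nu)$-probability at least $0.45$, there is an integer $I(g)$ with
$$|I(g)-i_0|\le R,\qquad \phi(I(g),g)\ge\tfrac12 .$$
Discard those $g$ with $|\sum_{l\ge3}u_l(g_l-\bar\nu_l)|>R$. For large $C$, the remaining set has probability at least $0.4$. At its points $(I(g),g)$,
$$S_u\le\sum_l\bar\nu_lu_l-\tfrac12\log r+CR .$$
Set $I=\lfloor i_0\rfloor$ outside this set, and apply Lemma 3.1(b) to $(\pi,u,z)$, with $\psi$ the indicator of the set. Together with (3) and (21), this gives
$$P_F(\phi)\ge c\,\exp\{-mD(\bar\rho\|\mathrm{Poi}(\lambda))-CR\}\ge\alpha\exp\{c\,r\lambda-C\}.$$

For the upper bounds, note that every weight sequence has $\|\delta\|^2=O(r\lambda)$. The convex sequence $v_l=(l-1)_+$ makes $S_v$ equal to $n$ minus the number of distinct symbols. The sequence with $v_l=l/2$ for $l\ge2$ gives $S_v=(n-\Phi_1)/2$. Apply (16) to each member of the family and keep the largest rejection region. □

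### 3.5. Proofs of the first two lemmas

*Proof of Lemma 3.1.* Call $j$ *marked* if $N_j\ge3$. Let $\mathcal G$ record the marked symbols and their counts. If more than $n$ symbols are marked, then $\sum_jN_j\ne n$. This event has $\mathsf Q$-probability $o(1)$, and we work on its complement.

Given $\mathcal G$, the unmarked counts are independent, with laws $q_j$ on $\{0,1,2\}$. Put $V_k=\sum_{j\text{ unmarked}}q_j(0)q_j(k)$. The $x_j$ are bounded and have average 1, so $V_1\asymp n$ and $V_2\asymp r$. Expanding the squared modulus of each factor shows that the conditional characteristic function of $(\Phi_1,\Phi_2)$ has modulus at most
$$\exp\{-V_1(1-\cos t_1)-V_2(1-\cos t_2)\}.\tag{23}$$
Fourier inversion gives, for all $i$,
$$\mathsf Q\Big\{\sum_jN_j=n,\ \Phi_2=i\ \Big|\ \mathcal G\Big\}\le\frac C{\sqrt{nr}}.$$
Given $\mathcal G$, the values of $S_u$ lie on a lattice of spacing $|u_2|$. Summing a geometric series in (1), and using $n!(e/n)^n\asymp\sqrt n$, proves (a).

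For (b), we first show that the law of $G$ under $\mathsf Q$ is within $o(1)$ of that of $G^*$ in total variation. Reveal the sets $\{j:N_j=l\}$ in the order $l=3,4,\dots$ Given the earlier sets, $\Phi_l$ is a sum of independent Bernoulli variables with parameters at most $b_l=(C\lambda)^l/l!$. Such a sum is within its largest parameter, in total variation, of the Poisson law with the same mean [17].

The conditional mean $\hat\nu_l$ has expectation $\mathsf E_{\mathsf Q}\Phi_l$ and variance at most $Cm\lambda^3b_l^2$. The Hellinger bound gives
$$d_{TV}(\mathrm{Poi}(\hat\nu_l),\mathrm{Poi}(\nu_l))\le|\hat\nu_l-\nu_l|/\sqrt{\nu_l}.$$
Coupling the coordinates one at a time bounds the total distance by
$$C\sum_{l\ge3}b_l\Big(1+\frac{1+\sqrt{m\lambda^3}}{\sqrt{\nu_l}}\Big)=o(1).$$

Given $\mathcal G$, the variables $\Phi_1,\Phi_2$ have variances $(1+o(1))V_k$ and correlation $o(1)$. They are sums of bounded independent terms, so the standardized pair is asymptotically standard normal. The bound (23) permits dominated convergence in the inversion formula. Writing $e_k=\mathsf E_{\mathsf Q}[\Phi_k\mid\mathcal G]$, we obtain, uniformly in $i_1,i_2$ and the conditioning,
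$$2\pi\sqrt{V_1V_2}\;\mathsf Q\{\Phi_1=i_1,\Phi_2=i_2\mid\mathcal G\}=\exp\Big\{-\sum_{k=1}^2\frac{(i_k-e_k)^2}{2V_k}\Big\}+o(1).$$

Take $i_2=I(G)$ and $i_1=n-2i_2-\sum_{l\ge3}l\Phi_l$. Each of $e_1$, $e_2$ and $\sum_{l\ge3}l\Phi_l$ has variance $O(r\lambda)$. The hypotheses therefore give $i_k-e_k=o(\sqrt r)$ in probability. With probability $1-o(1)$,
$$\mathsf Q\Big\{\sum_jN_j=n,\ \Phi_2=I(G)\ \Big|\ \mathcal G\Big\}\ge\frac c{\sqrt{nr}}.$$
Multiply by $\psi(G)$, take expectations, and use (1) and the total variation bound. □

*Proof of Lemma 3.2.* (a) Fix a small $\gamma>0$. For $y\in[1-\gamma,1+\gamma]^m$, put $\bar x=\sum y_jx_j/\sum y_j$. Let $\xi_y$ have mass proportional to $y_j$ at $x_j/\bar x$. Since $\kappa(\varepsilon)>\tau$, its variance is at least $\tau+c$ when $\gamma$ is small.

Compute $(w,s,z_0)$ from $\xi_y$, and map $y$ to
$$\big(1/H_{-\theta w}(z_0x_j/\bar x)\big)_{j\le m}.$$
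This map is continuous, and its coordinates are $1+O(\lambda)$. It has a fixed point by Brouwer's theorem. At that point $\hat F$ gives equal mass to the $m$ values $x_j/\bar x$, so $F$ is the empirical law of the $x_j$.

(b) For $p,q$ near $1/2$, let $x^\pm$ be the atoms of $F_{\varepsilon,p}$, and put $\bar x=qx^++(1-q)x^-$. Let $\xi$ have mass $q$ at $x^+/\bar x$ and mass $1-q$ at $x^-/\bar x$. Then
$$w_l=l\log(x^+/\bar x)+\log\big(q+(1-q)(x^-/x^+)^l\big).\tag{24}$$
Since $|x^-/x^+|<1$, these functions are analytic and $O(l)$ on one complex neighborhood of the parameters. All the series involved are therefore analytic, also at $\lambda=0$.

The equation $\lambda^{-1}\sum l\rho_l=1$ determines $z_0/\lambda=1+O(\lambda)$ analytically. Put $z_1=z_0/\bar x$. Three equations remain for $(s,q,p)$: equation (4) divided by $r$, the condition $\hat F\{x^+/\bar x\}=p$, and the stationarity of (8) divided by $\lambda^2$. The second of these makes $F=F_{\varepsilon,p}$. All three extend analytically to $\lambda=0$, where they read
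$$J(e^{sw_2}-1)=J(\tau),\qquad q=p,\qquad \frac{e^{-\theta w_2}-1}{2}\,\frac{d}{dp}\frac{\varepsilon^2}{p(1-p)}=0 .$$
They are solved by $p=q=1/2$ and $s=\log(1+\tau)/\log(1+4\varepsilon^2)$. At this point the Jacobian is triangular with nonzero diagonal.

The implicit function theorem and compactness give a solution that is analytic in $(\lambda,\varepsilon)$, for small $\lambda$ and $\varepsilon\in[\varepsilon_1,\varepsilon_2]$. The derivative bound follows from (24). At $\lambda=0$ we have $e^{w_2}=1+4\varepsilon^2$ and $e^{w_3}=1+12\varepsilon^2$, which gives (9). □

## 4. CONCLUSION

For both families studied here, one test can match all tuned tests at a bounded cost in false alarm probability if and only if $n=O(m^{2/3})$. Beyond that size, an unknown distance costs a factor of order $n^{3/2}/m$. An unknown shape costs a further factor for each higher multiplicity that occurs often in the sample. The coincidence-based test, and every other separable test, pays a factor at least exponential in $n^3/m^2$.

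Two questions are left open:

(i) The prices are determined up to constant factors, and only logarithmically for $\mathfrak S$ when $n=m^{1-o(1)}$. Their leading constants are not identified.

(ii) Theorem 2.2 assumes $\mu_j\le B/m$. Without this bound, a few heavy symbols can create further distinguishable alternatives, and the price may be much larger.
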